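# On the Bayes optimality of projection depth and the homothety conjecture in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classifiers based on projection depth are known to attain the Bayes risk for elliptic populations. We prove the converse in all sufficiently high dimensions, for a class of centrally symmetric densities that includes the log-concave ones and some with polynomial tails. It follows from a rigidity theorem: if a density in this class is a function of a norm, and a single half-space depth contour, of level δ, is a sphere of that norm, then the norm is Euclidean as soon as the dimension exceeds a fixed power of 1/{δ(1−2δ)}. The norm is not assumed to be smooth or close to the Euclidean norm. For uniform distributions, this proves the homothety conjecture of Schütt and Werner for centrally symmetric convex bodies, for every fixed δ and all sufficiently large dimensions. For l_p-symmetric densities in our class, the question is settled in every dimension.

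**Keywords :** Bayes risk, cone measure, elliptic symmetry, floating body, half-space depth, Poincaré inequality, projection depth.

## 1 Introduction

A maximum depth classifier assigns an observation to the class in which it lies deepest. Ghosh and Chaudhuri (2005) proved its Bayes risk consistency for unimodal elliptic populations that differ in location, and Dutta and Ghosh (2012) handled more general elliptic problems using projection depth (PD) (see Zuo and Serfling, 2000). These results rest on the fact that an elliptic density is a function of depth. Dutta and Ghosh (2011) proposed L_p depth with an adaptive choice of p, on the ground that the usual depths lose this property outside the elliptic family. For half-space depth (HD) (Tukey, 1975) and l_p-symmetric densities, this loss was proved by Dutta, Ghosh and Chaudhuri (2011). For PD, Dutta and Ghosh (2011) gave arguments for $p\le1$ and $p=\infty$, and a simulation for $p=5$. This leaves the basic question: can PD be Bayes optimal for any non-elliptic population?

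The question is harder for PD than for HD. Suppose that the density is a function of a norm. If all HD contours are spheres of that norm, then all linear projections have the same law up to scale, and a comparison of variances shows that the norm is Euclidean. But the PD contours of a symmetric distribution are determined by one quantile of each projection. So one has to identify the norm from a single HD contour.

For the uniform distribution on a convex body $K$, the HD regions are the convex floating bodies of $K$ (see Nagy, Schütt and Werner, 2019). The single contour problem is then the *homothety conjecture* of Schütt and Werner (1994): a convex body that is homothetic to one of its floating bodies is an ellipsoid. Schütt and Werner proved this conclusion when homothety holds along a sequence of levels tending to zero. Stancu (2006) and Werner and Ye (2011) treated levels below a threshold that depends on the body, and Werner and Ye also treated l_p balls. In the plane, Alfonseca *et al.* (2025) proved the conjecture for symmetric bodies close to the disc, and found non-symmetric counterexamples. A recent preprint (arXiv:2612.31613) settles it for symmetric planar bodies and for symmetric bodies of revolution. To our knowledge, these results do not cover all symmetric bodies at any prescribed level in any dimension $d\ge3$.

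In this article, we solve the single contour problem at every fixed level in all sufficiently high dimensions. Section 2 contains this result and its consequences for classification and for floating bodies. Section 3 describes the cases that remain. Proofs are given in the Appendix.

## 2 Depth contours of norm-symmetric densities

Let $X$ have an upper semicontinuous density $f$ on $\mathbb R^d$, $d\ge2$. We assume throughout that

$$(C)\qquad f(-x)=f(x),\ \text{ and }\ f^{-1/(d+3)}:\mathbb R^d\to(0,\infty]\ \text{ is convex.}$$

Every even log-concave density satisfies $(C)$. In particular, for any norm $\|\cdot\|$, it holds for the uniform density on the unit ball and for densities proportional to $\exp(-\|x\|^p)$ with $p\ge1$. It also holds for densities proportional to $(1+\|x\|^2)^{-(d+\nu)/2}$ with $\nu\ge3$. Under $(C)$, $f(x)=O(|x|^{-d-3})$, so second moments exist. By Borell (1975), every bivariate marginal density $g$ has $g^{-1/5}$ convex.

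For $0<\delta<1/2$, define $q_\delta(y)$ by $P\{X\cdot y>q_\delta(y)\}=\delta$. The HD region of level $\delta$ is

$$D_\delta=\{x:\mathrm{HD}(x)\ge\delta\}=\{x: x\cdot y\le q_\delta(y)\text{ for all }y\ne0\}.$$

We use the following theorem. It is due to Meyer and Reisner (1991) and to K. Ball for uniform distributions, and to Bobkov (2010) for a class of measures that includes ours.

$(MR)$ *Under $(C)$, $q_\delta$ is convex for every $\delta\in(0,1/2)$. Equivalently, $y\mapsto P(|X\cdot y|\le1)$ is quasi-concave.*

So $q_\delta$ is the support function of $D_\delta$. Put $\kappa=1/\{\delta(1-2\delta)\}$, and note that $\kappa\ge8$. Our first result holds in every dimension. It shows that one matching contour forces curvature bounds that do not depend on $d$.

**Theorem 1 :** *Suppose that $f(x)=\psi(\|x\|)$ satisfies $(C)$, that $X$ has the identity dispersion matrix, and that $D_\delta$ is the unit ball of the norm $\|\cdot\|$. Then $V(x)=\|x\|^2/2$ has a Lipschitz gradient, and $\kappa^{-C}I\le\nabla^2V\le\kappa^{C}I$ almost everywhere, where $C$ is an absolute constant.*

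The next theorem is our main result.

**Theorem 2 :** *There is an absolute constant $C_0$ with the following property. Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $f(x)=\psi(\|x\|)$ satisfy $(C)$. Suppose that $D_\delta$ is a ball of this norm for one $\delta\in(0,1/2)$, and that $d\ge\{\delta(1-2\delta)\}^{-C_0}$. Then $\|x\|^2$ is a quadratic form, i.e., $f$ is elliptically symmetric.*

In high dimensions, most projections of a convex body are nearly normal (Klartag, 2007), which makes such a result plausible. But this approximation has an additive error and exceptional directions, and it does not give exact symmetry. We instead measure non-ellipticity by the variance $\Delta^2$ of $\nabla^2V$ over the unit sphere of the norm. The hypothesis expresses the inverse of the map $\nabla V$ through integrals of the nonlinear part of $\nabla V$ over hyperplanes. We show that these integrals have almost constant derivatives, with an error proportional to $\Delta$. This leads to $\Delta\le\kappa^Cd^{-1/8}\Delta$, and hence to $\Delta=0$. The repeated use of the Poincaré inequality in this step is in the spirit of Chatterjee (2009) and Bobkov, Chistyakov and Götze (2017).

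### 2.1 Maximum projection depth classifier

For an even density, $X\cdot y$ has median zero and median absolute deviation $q_{1/4}(y)$. Therefore

$$\mathrm{PD}(x)=\{1+N(x)\}^{-1},\qquad N(x)=\sup_{y\ne0}|x\cdot y|/q_{1/4}(y),$$

and $N$ is the norm with unit ball $D_{1/4}$. Consider two classes with equal priors and densities $f(x)$ and $f(x-\mu)$. The population version of the maximum PD classifier chooses the first class if $N(x)<N(x-\mu)$, and the second if the reverse inequality holds. Ties may be broken arbitrarily.

**Theorem 3 :** *There is an absolute constant $d_0$ such that for $d\ge d_0$ and every density $f$ satisfying $(C)$, the following are equivalent.*

*(i) The maximum PD classifier attains the Bayes risk for every $\mu\in\mathbb R^d$.*

*(ii) $f$ is a function of its projection depth.*

*(iii) $f$ is elliptically symmetric.*

*If $f(x)=\psi(\|Ax\|_p)$ satisfies $(C)$, where $A$ is non-singular and $1\le p\le\infty$, then in every dimension $d\ge2$ each of (i)–(iii) holds if and only if $p=2$.*

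The first part does not assume that $f$ is a function of a norm. Statement (ii) is also the property on which the generalized PD classifier of Dutta and Ghosh (2012) is built.

### 2.2 Floating bodies

For a convex body $K$, let $K_\delta$ be the intersection of all closed half-spaces whose complements contain a fraction $\delta$ of the volume of $K$.

**Theorem 4 :** *Let $K\subset\mathbb R^d$ be a centrally symmetric convex body, and let $\delta(1-2\delta)\ge d^{-1/C_0}$. If $K_\delta$ is homothetic to $K$, then $K$ is an ellipsoid.*

The admissible levels form an interval that does not depend on $K$, and this interval increases to $(0,1/2)$ as $d\to\infty$.

## 3 Remaining cases

We have not computed $C_0$ or $d_0$, and the values given by the proof are large. For general norms, our method says nothing when $d<\kappa^{C_0}$. In particular, it does not settle the symmetric homothety conjecture in low dimensions, or for levels within $d^{-c}$ of $0$ or $1/2$, where $c>0$ is an absolute constant. Condition $(C)$ also excludes tails as heavy as those of the Cauchy distribution.

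## Appendix

We write $a\lesssim b$ if $a\le\kappa^Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Hilbert–Schmidt norm of a matrix. For $y\ne0$, put

$$H(y)=P(X\cdot y>1),\qquad \int_y\chi=\frac1{|y|}\int_{\{x\cdot y=1\}}\chi(x)\,dx .$$

Under $(C)$, $f$ is bounded by a multiple of $(1+|x|)^{-d-3}$, and it is continuous off the boundary of its convex support. So $H$ is continuously differentiable at every $y$ whose hyperplane meets the interior of the support, and the classical formula of Dupin holds:

$$\nabla H(y)=\int_y xf,\qquad m(y):=y\cdot\nabla H(y)=\int_y f. \tag{1}$$

**Lemma 1 :** Suppose that $(C)$ holds and $X$ has the identity dispersion matrix. Then the marginal density of $X$ on any two-dimensional subspace is at most $C(1+|z|)^{-5}$. On the set $\{\delta/2<H<1/4+\delta/2\}$, we have $|y|\asymp1$, $m(y)\asymp1$ and $|\nabla H|\lesssim1$, and $\nabla H$ is locally Lipschitz with constant $\lesssim1$.

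**Proof of Lemma 1 :** Let $g$ be such a marginal, let $D=\{g\ge g(0)/32\}$, and let $\|\cdot\|_D$ be the gauge of $D$. Convexity of $g^{-1/5}$ gives

$$g(0)1_D(z)/32\le g(z)\le32\,g(0)(1+\|z\|_D)^{-5}.$$

Integrate these inequalities against $1$ and $(z\cdot v)^2$. Up to absolute constants, $g(0)\,\mathrm{area}(D)$ is $1$, and the uniform law on $D$ has the identity dispersion matrix. So $D$ lies between two discs of absolute radii, and $g(z)\le C(1+|z|)^{-5}$.

Take $y$ in the stated set, and put $q=1/|y|$ and $\theta=qy$. The density $g_1$ of $X\cdot\theta$ is even, unimodal and bounded by an absolute constant. Hence $q\gtrsim1$, while Chebyshev's inequality gives $q\lesssim1$. There is also an $\eta\asymp1$ with $P(X\cdot\theta>q+\eta)\ge\delta/4$. For every $b>0$, this probability is at most $b\,g_1(q+\eta)+b^{-2}$. Thus $g_1\gtrsim1$ on $[-q-\eta,q+\eta]$, and $m(y)=qg_1(q)\asymp1$. The bound on $\nabla H$ follows from (1) and the bound on $g$.

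For the last assertion, first suppose that $f^{-1/(d+3)}$ is finite, smooth and Lipschitz. Given a unit vector $v$, let $g(t,u)$ be the marginal on a plane containing $\theta$ and $v$, in orthonormal coordinates with $t=x\cdot\theta$. Write $x\cdot v=\alpha t+\beta u$. Then

$$v^T\nabla^2H(y)v=-q^2\,\frac{d}{dt}\Big|_{t=q}\int(\alpha t+\beta u)^2g(t,u)\,du. \tag{2}$$

Since $g_1(q\pm\eta)\gtrsim1$, the bound on $g$ provides points $u_\pm$ with $|u_\pm|\lesssim1$ and $g(q\pm\eta,u_\pm)\gtrsim1$. At the point $(q,u)$, the convex function $w=g^{-1/5}$ satisfies

$$\pm\eta w_t+(u_\pm-u)w_u\le w(q\pm\eta,u_\pm)\lesssim1.$$

Multiplying by $5w^{-6}$, we get $|g_t|\lesssim g+(1+|u|)|g_u|$. The function $g(q,\cdot)$ is unimodal, and its level set at height $\lambda$ lies in $\{1+|u|\le(C/\lambda)^{1/5}\}$. Therefore

$$\int(1+|u|)^3|g_u|\,du\le2\int_0^C(C/\lambda)^{3/5}\,d\lambda\lesssim1 .$$

So (2) is $\lesssim1$ in absolute value.

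In general, replace $f^{-1/(d+3)}$ by its infimal convolution with $n|x|$, mollify with an even kernel of shrinking support, and renormalize. The resulting densities satisfy $(C)$. By dominated convergence they tend to $f$ in $L^1$, and their dispersion matrices tend to $I$. The Hessian bound holds for them uniformly for large $n$, and it passes to the limit as a Lipschitz bound on $\nabla H$. □

**Proof of Theorem 1 :** Let $K$ be the unit ball, $h$ the dual norm, and $K^\circ=\{h\le1\}$. By $(MR)$, $h=q_\delta$, so $\partial K^\circ=\{H=\delta\}$. By (1),

$$m(y)\nabla h(y)=\int_y xf\qquad\text{for }y\in\partial K^\circ. \tag{3}$$

Lemma 1 gives $h(y)\asymp|y|$, and hence $\|x\|\asymp|x|$. Together with (3) and homogeneity, it also shows that $\nabla(h^2/2)$ is Lipschitz with constant $\lesssim1$. Since $V$ is the Legendre transform of $h^2/2$, $V$ is strongly convex with modulus $\gtrsim1$. It remains to prove that $h^2/2$ is strongly convex with modulus $\gtrsim 1$.

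Fix $y\in\partial K^\circ$. Put $\xi=\nabla h(y)$, so that $\|\xi\|=\xi\cdot y=1$. Let $v$ be a unit vector orthogonal to $\xi$, and write $t=x\cdot y$ and $u=x\cdot v$. By the strong convexity of $V$, there is a $c\asymp1$ such that $\|x\|^2-ct^2$ is the square of a norm. Define

$$f_1(x)=\psi\Big(\sqrt{\|x\|^2+c(1-t^2)}\Big).$$

The argument of $\psi$ is an even convex function of $x$, and $\psi^{-1/(d+3)}$ is convex and non-decreasing. So a multiple of $f_1$ satisfies $(C)$. Also, $f_1\le f$ when $|t|\le1$, and $f_1\ge f$ when $|t|\ge1$.

Let $S(z)$ and $S_1(z)$ be the integrals of $f$ and $f_1$ over $\{|x\cdot z|\le1\}$. Since $f_1=f$ on $\{|t|=1\}$, (1) and (3) give $\nabla S_1(y)=-2m(y)\xi$. This vector is non-zero and orthogonal to $v$. Since $S_1$ is continuous and, by $(MR)$, quasi-concave, it follows that $S_1(y\pm\epsilon v)\le S_1(y)$.

When $y$ is replaced by $y\pm\epsilon v$, the slab loses only points where $f\ge f_1$, and gains only points where $f\le f_1$. For any $u_0>0$ and small $\epsilon>0$, the lost part contains $\{1-\epsilon u_0<t<1,\ \pm u>u_0\}$. Hence

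$$2S(y)-S(y+\epsilon v)-S(y-\epsilon v)\ge\int_{\{1-\epsilon u_0<t<1,\ |u|>u_0\}}(f-f_1)\,dx. \tag{4}$$

To bound the right side, write $\psi(\rho)=\int1\{\rho\le R\}\,\pi(dR)$. This corresponds to $X=RU$, where $U$ is uniform on $K$ and independent of $R$. We have $ER^2=(1+2/d)E\|X\|^2\asymp d$. Thus the log-concave variable $U\cdot y$ has variance $\asymp1/d$, and the conditional density of $X\cdot y$ given $R$ is $\lesssim\sqrt d/R$. The sine of the angle between $v$ and $y$ is $\gtrsim1$, so the joint density of $(X\cdot y,X\cdot v)$ is $\lesssim1$. The density of $X\cdot y$ is $\gtrsim1$ near $1$. So we can choose $R_0\asymp\sqrt d$ and $u_0\asymp1$ such that, for all $t$ near $1$,

$$\int_{R\le R_0}\mathrm{vol}_{d-1}(\Omega_{R,t})\,\pi(dR)\gtrsim1,\qquad \Omega_{R,t}=\{x\cdot y=t,\ |u|>u_0,\ \|x\|\le R\}.$$

For $t<1$, the corresponding set for $f_1$ is the subset $\Omega'_{R,t}\subset\Omega_{R,t}$ on which $\|x\|^2+c(1-t^2)\le R^2$. Put $\eta=c(1-t)/(5R_0^2)$, and consider the dilation $x\mapsto(1+\eta)x-\eta t\xi$ of the hyperplane $\{x\cdot y=t\}$. It increases $|u|$. Since $t\le\|x\|$, it multiplies $\|x\|$ by at most $1+2\eta$. So for $t$ near $1$ and $R\le R_0$, it maps $\Omega'_{R,t}$ into $\Omega_{R,t}$. Therefore

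$$\mathrm{vol}_{d-1}(\Omega_{R,t}\setminus\Omega'_{R,t})\ge\{1-(1+\eta)^{1-d}\}\,\mathrm{vol}_{d-1}(\Omega_{R,t})\gtrsim(1-t)\,\mathrm{vol}_{d-1}(\Omega_{R,t}).$$

Integrating over $R$ and $t$, we see that the right side of (4) is $\gtrsim\epsilon^2$ for all small $\epsilon$.

For $z=y\pm\epsilon v$, we have $h(z)\ge1$ and $S(y)-S(z)=2P\{1<X\cdot z\le h(z)\}\lesssim h(z)-1$. Thus $h(y+\epsilon v)+h(y-\epsilon v)-2\gtrsim\epsilon^2$. Wherever $h$ is twice differentiable, this gives

$$(v+\alpha y)^T\nabla^2(h^2/2)(y)\,(v+\alpha y)=v^T\nabla^2h(y)v+\alpha^2\gtrsim|v+\alpha y|^2$$

for all real $\alpha$. As $\nabla(h^2/2)$ is Lipschitz, the required strong convexity follows. □

In Lemmas 2–4, we assume that $V=\|\cdot\|^2/2$ satisfies the conclusion of Theorem 1, and that $d$ exceeds a sufficiently large absolute power of $\kappa$. Then $\nabla V$ is an odd bi-Lipschitz map from $\partial K$ onto $\partial K^\circ$, with constants $\lesssim1$. Let $\sigma$ be the cone measure on $\partial K$, i.e., the law of $U/\|U\|$ for $U$ uniform on $K$. For a function $\chi$ on $\partial K$, let $D_e\chi$ be the derivative in the direction $e$ of its $0$-homogeneous extension.

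**Lemma 2 :** Let $\omega\sim\sigma$.

(a) $\mathrm{Var}\,\chi(\omega)\lesssim d^{-1}E|\nabla\chi(\omega)|^2$ for $\chi\in W^{1,2}(\partial K)$, where the gradient is tangential. The same holds on $\partial K^\circ$ for the law of $\nabla V(\omega)$.

(b) There is an $L\lesssim1$ such that for every unit vector $v$, each of $\sqrt d\,|\omega\cdot v|$ and $\sqrt d\,|\nabla V(\omega)\cdot v|$ is at least $u\ge 0$ with probability at most $4e^{-u^2/L}$.

(c) $E[D_e\chi(\omega)]=(d-1)E[\{e\cdot\nabla V(\omega)\}\chi(\omega)]$ for Lipschitz $\chi$.

**Proof of Lemma 2 :** Let $Z$ have density proportional to $e^{-V}$. Then $Z/\|Z\|\sim\sigma$ is independent of $\|Z\|^2$, which is chi-square with $d$ degrees of freedom. If $\nabla^2V\ge\lambda I$, then $\mathrm{Var}\,\phi(Z)\le\lambda^{-1}E|\nabla\phi(Z)|^2$ (Brascamp and Lieb, 1976). Also, $P\{|\phi(Z)-E\phi(Z)|\ge u\}\le2e^{-\lambda u^2/2}$ for $1$-Lipschitz $\phi$ (see Ledoux, 2001).

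For (a), apply the first inequality to $\chi(Z/\|Z\|)$, and use $E\|Z\|^{-2}=1/(d-2)$. The statement on $\partial K^\circ$ follows because $\nabla V$ is Lipschitz. For (b), apply the second inequality to the odd homogeneous functions $Z\cdot v$ and $\nabla V(Z)\cdot v$, and use $P(\|Z\|\ge\sqrt d/2)\ge1/2$. Part (c) is the divergence theorem on $K$ for the field $\chi(x/\|x\|)e$, written in polar coordinates. □

Now let $\omega$ and $\xi$ be independent with law $\sigma$, and put

$$y=\nabla V(\xi),\quad W=\sqrt d\,\omega,\quad Y=\nabla V(W),\quad s=y\cdot W,\quad\tau=\xi\cdot Y.$$

Note that $|s|,|\tau|\le\sqrt d$. Write $B=\nabla^2V$, and let $D=d^{-1/2}D_\xi$ act on functions of $\omega$. Using $B(x)x=\nabla V(x)$ and Lemma 2(c), we get

$$DW=\xi-\frac{\tau W}d,\quad Ds=1-\frac{s\tau}d,\quad D\tau=\xi^TB(\omega)\xi-\frac{\tau^2}d,\quad E_\omega[D\chi]=\Big(1-\frac1d\Big)E_\omega[\tau\chi]. \tag{5}$$

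Here $E_\omega$ denotes expectation with $\xi$ fixed, and $E_\xi$ is defined similarly.

**Lemma 3 :** There is an $L_1\lesssim1$ with the following property. Put $[k]=\int|k(u)|e^{-u^2/L_1}du$. For every Borel function $k$, every unit vector $v$ and $j=0,1,2$,

$$E_\omega[(\sqrt d\,\omega\cdot v)^{2j}|k(s)|]\lesssim[k],\qquad E_\xi[(\sqrt d\,\xi\cdot v)^{2j}|k(s)|]\lesssim[k], \tag{6}$$

uniformly in the variable held fixed. Consequently, for any real function $\chi$,

$$|E_\omega[\chi k(s)W]|^2+|E_\omega[\chi k(s)]|^2\lesssim[k]\,E_\omega[\chi^2|k(s)|]. \tag{7}$$

**Proof of Lemma 3 :** Put $J(u)=1-|u|/\sqrt d$. We first show that, with either variable held fixed,

$$P(|s|\ge|u|)^{1/2}J(u)^{-2}\lesssim e^{-u^2/L_1}\qquad\text{for }|u|<\sqrt d. \tag{8}$$

If $J(u)\ge1/d$, then $J(u)^{-2}\le4+16u^4$, and (8) follows from Lemma 2(b).

Suppose that $J=J(u)<1/d$. By strong convexity, $|s|\ge|u|$ implies that $\omega$ is within distance $\beta=(LJ)^{1/2}$ of $\xi$ or of $-\xi$, for some $L\lesssim1$. After enlarging $L$, the cone from the origin over the part of $\partial K$ within distance $\beta$ of a given point is covered by $L/\beta$ balls of radius $2\beta$, and $K$ contains a ball of radius $1/L$. So

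$$P(|s|\ge|u|)\le(2L/\beta)(2L\beta)^d\lesssim J^{(d-1)/4},$$

because $d$ exceeds a large power of $L$. This proves (8), and shows that $P(|s|=\sqrt d)=0$.

It is enough to prove (6) for continuous $k\ge0$ with compact support in $(-\sqrt d,\sqrt d)$. Let $\tilde k(s)=\int_0^sk(u)J(u)^{-2}du$. By (8) and Minkowski's inequality, $\tilde k(s)$ has $L^2$ norm $\lesssim[k]$ in either variable. Let $\chi=(W\cdot v)^{2j}$. Since $Ds\ge J(s)\ge J(s)^2$, (5) and Lemma 2(b) give

$$E_\omega[\chi k(s)]\le E_\omega[\chi\,D\tilde k(s)]=E_\omega[\tilde k(s)\{(1-1/d)\tau\chi-D\chi\}]\lesssim[k].$$

For the second inequality in (6), let $D'=d^{-1/2}D_\omega$ act on functions of $\xi$. With $b=s/\sqrt d$, we have

$$D's=(\omega-b\xi)^TB(\xi)(\omega-b\xi)\gtrsim\|\omega-b\xi\|^2\ge J(s)^2.$$

Also, $E_\xi[D'\chi]=(1-1/d)E_\xi[s\chi]$. So the same argument applies. Finally, (7) follows from (6) and the Cauchy–Schwarz inequality, applied to $E_\omega[\chi k(s)(W\cdot v)]$ and to $E_\omega[\chi k(s)]$. □

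The next lemma is the main estimate. The tangent space of $\partial K^\circ$ at $y=\nabla V(\xi)$ is $\xi^\perp$, and we denote the orthogonal projection onto it by $Q$.

**Lemma 4 :** Let $f=\psi(\|\cdot\|)$ satisfy $(C)$. Let $\phi$ be odd, Lipschitz and $1$-homogeneous, with $E|\nabla\phi(\omega)|^2\le1$. Then $G(y)=\int_y\phi f$ belongs to $W^{1,2}(\partial K^\circ)$, and there is a constant vector $a$ such that

$$|a|\lesssim1,\qquad E|Q\{\nabla G(y)-a\}|^2\lesssim d^{-1/4},\qquad E\,G(y)^2\lesssim d^{-1}.$$

**Proof of Lemma 4 :** Since $G$ is odd, the last bound follows from the first two and Lemma 2(a). Put $\Phi=\phi(W)$. Since $\phi$ is odd, Lemma 2(a) also gives $E\Phi^2\lesssim1$.

*Step 1: a formula for the gradient.* In polar coordinates, $G(y)=E_\omega[\Phi F(s)]$, where $F$ is the density of $\sqrt d/\|X\|$. Write $X=RU$ as before, and let $F_0$ be the law of $\sqrt d/R$. Then

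$$F(s)=d\,s^{-d-1}\int_0^su^d\,F_0(du)\ \text{ for }s>0,\qquad F(s)=0\ \text{ for }s\le0 .$$

We prove the bounds uniformly over all laws $F_0$ with a smooth density compactly supported in $(0,\infty)$, and denote this density by $F_0$ as well. This is sufficient. Indeed, weak convergence of $F_0$ implies $L^1$ convergence of $F$, and hence uniform convergence of $G$ on $\partial K^\circ$, by (6). The bounds then pass to the limit by weak compactness in $W^{1,2}$.

In the smooth case, $sF'=dF_0-(d+1)F$ and $\nabla G=E_\omega[\Phi WF'(s)]$. By Euler's identity,

$$D(\Phi W)=\{\xi\cdot\nabla\phi(\omega)\}W+\Phi\xi-2\tau\Phi W/d.$$

Applying the last identity in (5) to $\Phi WF(s)$, we obtain

$$\nabla G(y)=\Lambda(F_0)-E_\omega[\{\xi\cdot\nabla\phi(\omega)\}F(s)W]-G(y)\xi,\qquad\Lambda(k):=E_\omega[\tau\Phi k(s)W]. \tag{9}$$

The last term is annihilated by $Q$. By (7), and then by the second inequality in (6), the middle term has mean square

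$$\lesssim E[\{\xi\cdot\nabla\phi(\omega)\}^2F(s)]\lesssim d^{-1}.$$

Since $\tau=\sqrt d\,\xi\cdot\nabla V(\omega)$, the same two inequalities give

$$E|\Lambda(k)|^2\lesssim[k]\,E[\tau^2\Phi^2|k(s)|]\lesssim[k]^2. \tag{10}$$

It remains to show that $\Lambda(F_0)$ is nearly constant.

*Step 2: smoothing.* Let $\eta=d^{-1/8}$. Let $k_0$ be the restriction of $F_0$ to $(\sqrt d/3,\infty)$. Let $k_1$ be the convolution of $F_0-k_0$ with a standard mollifier supported in $[-\eta,\eta]$. Then

$$F_0=k_0+k_1+k_2',$$

where $k_2$ is Lipschitz, is supported in $[-\sqrt d/2,\sqrt d/2]$, and satisfies $\int|k_2|\le\eta$. Also, $|k_1^{(j)}|\lesssim\eta^{-j-1}$ for $j=0,1,2$. By (10), $E|\Lambda(k_0)|^2\lesssim e^{-d/(9L_1)}\lesssim d^{-1}$.

Where $k_2(s)\ne0$, (5) gives $1/2\le Ds\le3/2$ and $|D\tau|+|D(Ds)|\lesssim1$. Write $k_2'(s)=D\{k_2(s)\}/Ds$, and integrate by parts using (5). This gives

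$$\Lambda(k_2')=E_\omega\big[k_2(s)\{\chi W-(\tau\Phi/Ds)\,\xi\}\big],\qquad|\chi|\lesssim(1+\tau^2)\{|\Phi|+|\nabla\phi(\omega)|\}.$$

By (7) and the second inequality in (6),

$$E|\Lambda(k_2')|^2\lesssim\eta\,E\big[|k_2(s)|(1+\tau^4)\{\Phi^2+|\nabla\phi(\omega)|^2\}\big]\lesssim\eta^2 .$$

*Step 3: the smooth part.* Put $\chi_1=\Phi k_1(s)$ and $\chi_2=\tau\Phi k_1'(s)$. As a function of $\xi$, the vector $\Lambda(k_1)$ has derivative

$$E_\omega[\chi_1WY^T]+E_\omega[\chi_2WW^T]B(\xi). \tag{11}$$

Let $\Gamma$ be a matrix with $|\Gamma|=1$. By Lemma 2(a) and (b),

$$\mathrm{Var}(W^T\Gamma Y)\lesssim E|\Gamma Y|^2+E|\Gamma^TW|^2\lesssim1,\qquad|E[W^T\Gamma Y]|\le(E|W|^2\,E|\Gamma Y|^2)^{1/2}\lesssim\sqrt d.$$

The same bounds hold for $W^T\Gamma W$. By duality, the squared Hilbert–Schmidt norm of (11) is

$$\lesssim\sum_{i=1}^2\{E_\omega\chi_i^2+d\,(E_\omega\chi_i)^2\}. \tag{12}$$

Since $E_\xi\tau^2\lesssim1$, we have $E[(1+\tau^2)\Phi^2]\lesssim1$, and hence $E\chi_i^2\lesssim\eta^{-4}$.

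Next, $E_\omega\chi_i$ is an odd function of $\xi$, because the map $(\xi,\omega)\mapsto(-\xi,-\omega)$ preserves $s$ and $\tau$ and changes the sign of $\Phi$. The gradients of these two functions are

$$B(\xi)E_\omega[\Phi k_1'(s)W]\qquad\text{and}\qquad E_\omega[\Phi k_1'(s)Y]+B(\xi)E_\omega[\tau\Phi k_1''(s)W].$$

By Lemma 2(b), $|E_\omega[\chi W]|^2+|E_\omega[\chi Y]|^2\lesssim E_\omega\chi^2$ for every $\chi$. So both gradients have mean square $\lesssim\eta^{-6}$, and Lemma 2(a) gives $E(E_\omega\chi_i)^2\lesssim\eta^{-6}/d$.

Thus (12) has expectation $\lesssim\eta^{-6}$. Put $a=E\Lambda(k_1)$. Applying Lemma 2(a) to each coordinate of $\Lambda(k_1)$, we get $E|\Lambda(k_1)-a|^2\lesssim\eta^{-6}/d$. By (10), $|a|\lesssim1$. Collecting the terms in (9),

$$E|Q(\nabla G-a)|^2\lesssim d^{-1}+\eta^2+\eta^{-6}d^{-1}\lesssim d^{-1/4}.\qquad\square$$

**Proof of Theorem 2 :** After a linear transformation and a rescaling of the norm, Theorem 1 applies. We make one more change of variables, $x\mapsto\{EB(\omega)\}^{1/2}x$, after which $EB(\omega)=I$. This map and its inverse have operator norms $\lesssim1$. So the conclusion of Theorem 1 and the identity (3) remain valid. By Lemma 1, we still have $m\asymp1$ and $|\nabla m|\lesssim1$ on $\partial K^\circ$. Define

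$$r(x)=\nabla V(x)-x,\qquad\Delta^2=E|B(\omega)-I|^2=\sum_{i=1}^dE|\nabla r_i(\omega)|^2,\qquad G(y)=\int_y rf .$$

Call a vector or matrix valued function of $\xi$ *negligible* if its mean squared norm is $\lesssim d^{-1/4}\Delta^2$. In the rest of the proof, all derivatives of $G$, $m$ and $\gamma$ are tangential to $\partial K^\circ$, and $G'$ is the Jacobian matrix of $G$.

Apply Lemma 4 to each $r_i$, after normalization, and sum over $i$. We get a constant matrix $M$ with $|M|\lesssim\Delta$, such that $G'-MQ$ and $G$ are negligible. By Lemma 2(b), $E|My|^2+E|M^Ty|^2\lesssim|M|^2/d$. So $My$ and $M^Ty$ are negligible as well.

The field $f\nabla V$ is the gradient of $-\int_{\|x\|}^\infty\rho\psi(\rho)\,d\rho$, a Lipschitz function of order $|x|^{-d-1}$ at infinity. Its integral over a hyperplane therefore has no tangential component, i.e., $\int_yf\nabla V$ is a multiple of $y$. Since $x=\nabla V(x)-r(x)$ and $\nabla h(y)=\xi$, (3) becomes

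$$\xi=\gamma(y)\,y-G(y)/m(y) \tag{13}$$

for a scalar function $\gamma$. Taking the inner product with $y$ gives $\gamma=(1+y\cdot G/m)/|y|^2$, so $\gamma\in W^{1,2}(\partial K^\circ)$.

Let $A=\nabla^2(h^2/2)(y)=B(\xi)^{-1}$, which exists almost surely, and put

$$T=A-\gamma I+M/m.$$

The matrix $A$ is symmetric, and $Ay=\xi$. So (13) shows that

$$Ty=(My-G)/m\qquad\text{and}\qquad T^Ty=(M^Ty-G)/m$$

are negligible. Differentiating (13) along $\partial K^\circ$, we obtain

$$TQ=y(\nabla\gamma)^T-(G'-MQ)/m+G(\nabla m)^T/m^2. \tag{14}$$

The last two terms are negligible. Multiplying (14) on the left by $y^T$, we find that $\nabla\gamma$ is negligible. Then (14) shows that $TQ$ is negligible. Since $I-y\xi^T$ maps into $\xi^\perp$ and has operator norm $\lesssim1$, the matrix

$$T=TQ(I-y\xi^T)+(Ty)\xi^T$$

is negligible too.

By Lemma 2(a),

$$E|(\gamma-E\gamma)I|^2=d\,\mathrm{Var}\,\gamma\lesssim E|\nabla\gamma|^2,\qquad E|\{m^{-1}-E(m^{-1})\}M|^2\lesssim\Delta^2/d.$$

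Hence $A-EA$ is negligible. The matrices $A^{-1}$ and $(EA)^{-1}$ have operator norms $\lesssim1$, so

$$B(\xi)-(EA)^{-1}=A^{-1}(EA-A)(EA)^{-1}$$

is also negligible. But among constant matrices, $I=EB(\xi)$ is the closest to $B(\xi)$ in mean square. Therefore

$$\Delta^2\le\kappa^Cd^{-1/4}\Delta^2$$

for an absolute constant $C$. If $C_0$ is large enough and $d\ge\kappa^{C_0}$, this forces $\Delta=0$. By homogeneity, $\nabla^2V=I$ almost everywhere. Since $\nabla V$ is Lipschitz, $V(x)=|x|^2/2$ in the present coordinates. □

**Proof of Theorem 3 :** If (iii) holds, $N$ is a multiple of the Mahalanobis norm, and $f$ is a non-increasing function of it. This gives (i).

Suppose that (i) holds. For each $\mu$ and almost every $x$, $N(x)<N(x-\mu)$ implies $f(x)\ge f(x-\mu)$. By Fubini's theorem, $N(x)<N(z)$ implies $f(x)\ge f(z)$ for almost all pairs $(x,z)$. By continuity, this holds whenever $x$ and $z$ lie off the boundary of the support. Let $\psi(\rho)$ be the infimum of $f$ over such points with $N<\rho$. At each such point, $\psi(N(x)+)\le f(x)\le\psi(N(x))$. As $\psi$ is monotone, $f=\psi(N)$ almost everywhere. An upper semicontinuous density satisfying $(C)$ is continuous in the interior of its support, and equals its radial limit on the boundary. So $f$ is a function of $N$ everywhere, which is (ii).

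If (ii) holds, $f$ is a function of the norm $N$, whose unit ball is $D_{1/4}$. Theorem 2 with $\delta=1/4$ gives (iii) for $d\ge d_0=8^{C_0}$.

Finally, let $f(x)=\psi(\|Ax\|_p)$ and $d\ge2$. The implications (iii) ⇒ (i) ⇒ (ii) hold in every dimension, and $p=2$ gives (iii). If (ii) holds, a level set of $f$ is a ball for both $N(x)$ and $\|Ax\|_p$, so these norms are proportional. By Theorem 1, $\|e_1+\epsilon e_2\|_p^2-1$ must then be of exact order $\epsilon^2$ as $\epsilon\to0$. This quantity is of order $|\epsilon|^p$ for finite $p$, and it vanishes for $p=\infty$. Hence $p=2$. □

**Proof of Theorem 4 :** Place the centre of $K$ at the origin. The uniform density on $K$ satisfies $(C)$ and is a function of the norm with unit ball $K$. Its HD region of level $\delta$ is $K_\delta$, which is symmetric about the origin. So if $K_\delta$ is homothetic to $K$, it is a ball of this norm, and Theorem 2 applies. □
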